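# Diophantine limits to adaptive bandwidth choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rule of Politis (2003) chooses the bandwidth of a flat-top spectral estimator by stopping at the first run of $K$ insignificant sample autocorrelations. For two families of models, we determine how large $K$ must be and what is lost when it is smaller. The results hold for Gaussian series, and most need only the usual error bounds for the correlogram.

For ARMA models we give a necessary and sufficient condition for the rate $\sqrt{\log N/N}$. For the trapezoidal window, $K=1$, and an AR(2) model with complex roots, the condition is that frequency and phase be badly approximable. It holds on a set of models of full Hausdorff dimension but measure zero.

Suppose next that the autocovariance is $k^{-d}$ times a sum of $s$ cosines, with $d>1$ and no run of $K$ zeros. The stopping lag then has order $(N/\log N)^{1/(2d)}$ for all parameters if $K\ge 2s$, and for almost all if $K>s$. Both thresholds are sharp. For $K\le s$, on a parameter set of positive measure, the lag is $N^{K/(2dK+2)+o(1)}$ and the estimator loses a power of $N$ in the supremum norm. No lag-independent convex acceptance region for $K$ consecutive autocorrelations avoids this loss while recognizing white noise.

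**Key words:** Bandwidth Choice, Correlogram, Diophantine Approximation, Flat-top Kernels, Lower Bounds, Random Lattices, Spectral Estimation.

# 1 Introduction

Let $f$ be the spectral density of a stationary series from which $X_1,\ldots,X_N$ are observed. A lag-window estimator of $f$ is a weighted Fourier sum of the sample autocovariances up to some lag $M$, and its accuracy depends above all on $M$.

For the 'flat-top' windows of Politis and Romano (1995), Politis (2003) made this choice automatic. One finds the first lag $\hat m$ that is followed by $K$ sample autocorrelations smaller than $c\sqrt{\log N/N}$ in absolute value, and sets $M=2\hat m$. The rule has since been used to choose bootstrap block lengths (Politis and White, 2004) and to band autocovariance matrices (McMurry and Politis, 2010).

The theory in Politis (2003) covers moving averages, and autocovariances with tails such as $Ck^{-d}\cos(ak+\theta)$ and $C\xi^k\cos(ak+\theta)$. In the oscillating cases it requires $a\ge\pi/K$. Dai (2022) extends its range of application under the same conditions on the correlogram. These results give sufficient conditions, and leave two questions open:

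(a) How large must the 'look-ahead' $K$ be?

(b) How much is lost if it is smaller?

A run of $K$ exact zeros, as in a purely seasonal model, plainly defeats the rule. Our starting point is that an oscillating autocovariance can also come very close to zero without vanishing. How close it comes, and how soon, is a question of Diophantine approximation.

For ARMA models, the answer to (a) is the number of dominant characteristic roots, whatever their frequencies. With one lag fewer, convergence can be arbitrarily slow. When $K=1$, the trapezoidal window lies exactly on the borderline of Khintchine's theorem. It misses the rate $\sqrt{\log N/N}$ for almost every AR(2) model with complex roots, while a window with a smoother shoulder attains that rate for almost every such model.

Under polynomial decay the loss is a power of $N$, and it occurs at all large sample sizes. Every fixed $K$, including the recommended $K=5$, suffers this loss on a set of models of positive measure. Our lower bounds concern the rule and its relatives, not all conceivable estimators.

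The number-theoretic tools are classical. We use the simplest case of Turán's (1984) power sum bounds, the pairwise independence argument of Cassels (1957, Ch. VII), and a theorem of Kleinbock (1999). The description of hitting times of rotations by random lattices comes from dynamics; see Marklof (2000), Dolgopyat and Fayad (2015), and Dettmann et al. (2017). To our knowledge, their connection with bandwidth choice and the resulting necessary conditions are new.

Section 2 treats the spectral density. Section 3 shows that the polynomial loss has no counterpart for the probability density, where the 'lags' are continuous. The proofs are in the appendix.

# 2 Spectral density function

Let $R(k)$ and $\rho(k)$ be the autocovariance and autocorrelation at lag $k$. Let $\hat R(k)$ and $\hat\rho(k)$ be the usual mean-corrected sample versions, with divisor $N$, set to zero for $|k|\ge N$. Fix $c>0$ and write $\tau=\tau_N=c\sqrt{\log N/N}$. The positive integer $K$ is fixed unless we say otherwise.

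**EMPIRICAL RULE (Politis, 2003):** *Set $\hat M=2\hat m$, where $\hat m$ is the first $m\ge1$ with $\max_{1\le j\le K}|\hat\rho(m+j)|<\tau$.*

For a fixed integer $p\ge0$, the target and its estimator are

$$f_p(w)=\frac1{2\pi}\sum_k|k|^pe^{ikw}R(k),\qquad \tilde f_p(w)=\frac1{2\pi}\sum_k\lambda(k/\hat M)|k|^pe^{ikw}\hat R(k).\tag{1}$$

Thus $f_0=f$ and $f_2=-f''$. The window $\lambda$ is even and Lipschitz, takes values in $[0,1]$, equals 1 on $[0,1/2]$, and vanishes on $[1,\infty)$. We assume that, for some $\beta\ge1$ and $c_\lambda>0$,

$$1-\lambda(1/2+t)\sim c_\lambda t^\beta\quad\text{as }t\downarrow0.\tag{2}$$

The trapezoid $\lambda^T$, which is linear on $[1/2,1]$, has $\beta=1$.

Throughout this section we assume that

$$\sup_kE\{\hat R(k)-R(k)\}^2=O(1/N),\tag{3}$$

$$\sup_k|\hat R(k)-R(k)|=O_P(\tau),\tag{4}$$

$$E\Big|\sum_{|k|\le r}e^{ikw}\{\hat R(k)-R(k)\}\Big|^2=O\Big(\frac{r+1}N\Big)\quad\text{uniformly in }0\le r<N.\tag{5}$$

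These are versions of conditions (8)–(10) of Politis (2003), with $p=0$ in his (8). The appendix verifies them for Gaussian series under all the models below.

Define

$$g(m)=\max_{1\le j\le K}|\rho(m+j)|.\tag{6}$$

We call the series *gap-free* if $g(m)>0$ for all $m\ge1$. We write $A\overset P\sim B$ if $A/B\to1$ in probability, and $A\asymp_PB$ if both $A/B$ and $B/A$ are $O_P(1)$.

## 2.1 Bandwidth selection for flat-top kernels: geometric decay

An ARMA series that is not a pure moving average has

$$R(k)=\sum_iP_i(k)\zeta_i^k\quad\text{for all large }k.\tag{7}$$

Here the sum is finite and nonempty, the $\zeta_i$ are distinct with $0<|\zeta_i|<1$, and the $P_i$ are nonzero polynomials.

Let $\xi=\max|\zeta_i|$, and let $\ell$ be the highest degree of a $P_i$ with $|\zeta_i|=\xi$. A root is *dominant* if it has modulus $\xi$ and its polynomial has degree $\ell$. Let $n$ be the number of dominant roots, and put $e_m=m^\ell\xi^m$.

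To measure small losses of rate, let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing, with $\psi(2t)/\psi(t)$ bounded. The main case is $\psi\equiv1$.

**Theorem 2.1** *Assume (7).*

*(i) If*

$$\inf_{m\ge1}\ m^\beta\psi(m)\,g(m)/e_m>0,\tag{8}$$

*then $\hat M\overset P\sim\log N/\log(1/\xi)$ and, for every $w$,*

$$\tilde f_p(w)-f_p(w)=O_P\big(\tau(\log N)^p\,\psi(\log N)\big).\tag{9}$$

*(ii) If (8) fails, then (9) fails for almost every $w$.*

This criterion answers question (a) for ARMA models.

**Theorem 2.2** *(i) Assume (7). Suppose either that $K\ge n$ and the series is gap-free, or that $K=K_N\to\infty$ with $K_N=o(\log N)$. Then the conclusions of Theorem 2.1 (i) hold with $\psi\equiv1$.*

*(ii) Let $n\ge2$ and $K=n-1$, and let $\epsilon_N\downarrow0$ be arbitrary. There is a gap-free Gaussian ARMA series with $n$ dominant roots such that, for almost every $w$, the error $\tilde f_p(w)-f_p(w)$ is not $O_P(\epsilon_N)$.*

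The first case of an insufficient look-ahead is $n=2$, $K=1$. Consider the Gaussian model $X_t=2\xi\cos a\,X_{t-1}-\xi^2X_{t-2}+\varepsilon_t$, where $(\xi,a)\in(0,1)\times(0,\pi)$. For $k\ge0$,

$$\rho(k)=\xi^k\,\frac{\sin(ak+\varphi)}{\sin\varphi},\qquad\cot\varphi=\frac{1-\xi^2}{1+\xi^2}\cot a,\quad0<\varphi<\pi.\tag{10}$$

Let $\|x\|$ denote the distance from the real number $x$ to the nearest integer.

**Theorem 2.3** *Consider model (10) with $K=1$ and $p=0$.*

*(i) For the trapezoid $\lambda^T$, the error is $O_P(\sqrt{\log N/N})$ at every $w$ if and only if*

$$\inf_{k\ge2}\ k\,\big\|(ka+\varphi)/\pi\big\|>0.\tag{11}$$

*The set of $(\xi,a)$ satisfying (11) has measure zero and Hausdorff dimension 2. For a gap-free series, (11) is also necessary for this rate at the single point $w=0$.*

*(ii) If $\sum_m\{m^\beta\psi(m)\}^{-1}$ converges, then (8) holds for almost every $(\xi,a)$. If it diverges, then (8) fails for almost every $(\xi,a)$.*

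*(iii) For any $\epsilon_N\downarrow0$ there is a residual set of $(\xi,a)$ on which the series is gap-free but, for almost every $w$, the error is not $O_P(\epsilon_N)$.*

**Remark 2.1** For almost every model (10), the trapezoid has error $O_P(\tau(\log\log N)^{1+\epsilon})$ for each $\epsilon>0$. At almost every $w$, its error is not $O_P(\tau\log\log N)$; the failure occurs along a subsequence of sample sizes. Any window with $\beta>1$ restores the rate $\tau$ for almost every model. By part (iii), no window satisfying (2) restores it for all gap-free models.

**Remark 2.2** The slow rates of part (iii) do not occur for gap-free models with rational autoregressive coefficients. In that case $e^{2ia}$ and $e^{2i\varphi}$ are algebraic. Baker (1975, Theorem 3.1) then gives a constant $A$ such that $\|(ka+\varphi)/\pi\|$ is either zero or at least $k^{-A}$, for all $k\ge2$. So (9) holds with a polynomial $\psi$.

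## 2.2 Bandwidth selection for flat-top kernels: polynomial decay

Now suppose that, for some real $d>p+1$,

$$R(k)=k^{-d}\sum_{j=1}^sC_j\cos(a_jk+\theta_j)\quad\text{for all large }k,\tag{12}$$

where $C_j>0$ and $0<a_1<\cdots<a_s<\pi$. The spectral density then has $s$ singular points in $(0,\pi)$. Every choice of $(C,a,\theta)$ occurs for some Gaussian series, since $R(0)$ may be taken large. The case $s=1$ is the model of Politis (2003, Theorem 2.3 (i)).

On the torus $\mathbf T^s=(\mathbf R/2\pi\mathbf Z)^s$ define

$$\Phi(\phi)=\Big(\sum_{j=1}^sC_j\cos(\phi_j+la_j)\Big)_{l=1,\ldots,K}\in\mathbf R^K.\tag{13}$$

Call $(C,a)$ *resonant* if $\Phi$ has a zero, and put

$$\kappa=\frac K{dK+1}<\frac1d.\tag{14}$$

**Theorem 2.4** *Assume (12), and that the series is gap-free.*

*(i) If $\Phi$ has no zero on the closure of $\{\theta+ma:m\ge1\}$, then*

$$\hat M\asymp_P\tau^{-1/d}\qquad\text{and}\qquad\sup_w|\tilde f_p(w)-f_p(w)|=O_P(\tau^{(d-p-1)/d}).$$

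*If $\Phi$ has such a zero, then $\tau^{1/d}\hat M\to0$ in probability along a subsequence of sample sizes.*

*(ii) Let $K\le s$. For almost every $(C,a,\theta)$ with $(C,a)$ resonant,*

$$P\big(\tau^{-\kappa}/\log N\le\hat m\le\tau^{-\kappa}\log N\big)\to1,$$

*and, for $j=1,\ldots,s$,*

$$|\tilde f_p(a_j)-f_p(a_j)|=N^{-\kappa(d-p-1)/2+o_P(1)}.$$

The next theorem says when resonance occurs.

**Theorem 2.5** *For every $a$, the set of $C\in(0,\infty)^s$ for which $(C,a)$ is resonant*

*(i) is empty if $K\ge2s$;*

*(ii) is nonempty and has measure zero if $s<K<2s$;*

*(iii) has nonempty interior if $K\le s$, and is all of $(0,\infty)^s$ if $K=1$.*

Thus the order $\tau^{-1/d}$ holds for all gap-free models exactly when $K\ge2s$, and for almost all exactly when $K\ge s+1$.

**Remark 2.3** For a gap-free series with a single cosine, $K=2$ gives the right order of $\hat M$ at every frequency $a\in(0,\pi)$, under either type of decay. The condition $a\ge\pi/K$ is therefore not needed for this order when $K\ge2$. Theorem 2.4 (ii) shows that the result cannot be extended to $K=1$.

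One might hope to repair the rule with another threshold, or with a portmanteau statistic in place of the maximum. A *convex rule with look-ahead $K$* takes $\hat m$ to be the first $m\ge1$ with

$$(\hat\rho(m+1),\ldots,\hat\rho(m+K))\in A_N,$$

where $A_N\subset\mathbf R^K$ is convex and nonrandom, and again sets $\hat M=2\hat m$. We require only that $P(\hat m=1)\to1$ when the data are Gaussian white noise.

**Theorem 2.6** *Assume (12) and $K\le s$. For almost every $(C,a,\theta)$ with $(C,a)$ resonant, every convex rule with look-ahead $K$ satisfies, for each $\epsilon>0$,*

$$P\Big(\sup_w|\tilde f_p(w)-f_p(w)|\ge N^{-\kappa(d-p-1)/2-\epsilon}\Big)\to1.$$

Take $s=K$ and let (12) hold for all $k\ge1$. Then, on a set of models of positive measure, the empirical rule with look-ahead $K+1$ beats every convex rule with look-ahead $K$ by a power of $N$.

When $s=K=1$ we can also give the limit law of the stopping lag. Let $\mathcal L$ be a Haar-distributed planar lattice of covolume one, shifted by a uniform vector from its fundamental cell.

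**Theorem 2.7** *Let $K=1$, $d>1$ and $0<2C\sum_{k\ge1}k^{-d}<1$. Draw $(a,\theta)$ uniformly from $(0,\pi)\times(0,2\pi)$. Given $(a,\theta)$, let the series be Gaussian with $\rho(k)=Ck^{-d}\cos(ak+\theta)$ for $k\ge1$. Put $T=(\pi C/\tau)^{1/(d+1)}$. Then, for $t>0$,*

$$P(\hat m>tT)\to P(\mathcal L\cap\Omega_t=\emptyset),\qquad\Omega_t=\{(x,y):0<x\le t,\ |y|<x^d\}.$$

## 2.3 Bandwidth selection for second order kernels using flat-top pilots

The asymptotically optimal local bandwidth $h_{opt}$ of a second order kernel is a known multiple of $|f(w)/f_2(w)|^{2/5}N^{-1/5}$. The plug-in estimator $\hat h_{opt}$ of Politis (2003) substitutes $\tilde f_0$ and $\tilde f_2$ in this formula. Write $\Delta(w)=\hat h_{opt}/h_{opt}-1$.

**Theorem 2.8** *Let the series be gap-free, and consider only points $w$ with $f(w)>0$ and $f''(w)\ne0$.*

*(i) Assume (7). If (8) holds, then $\Delta(w)=O_P(\tau(\log N)^2\psi(\log N))$. Otherwise this bound fails for almost every $w$.*

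*(ii) Assume (12) with $d>3$. If $(C,a)$ is not resonant, then $\Delta(w)=O_P((\log N/N)^{(d-3)/(2d)})$. If $K\le s$, then $|\Delta(a_j)|=N^{-\kappa(d-3)/2+o_P(1)}$ for almost every $(C,a,\theta)$ with $(C,a)$ resonant.*

**Remark 2.4** The exponent $(d-3)/(2d)$ improves the exponent $(d-5)/(2d)$ given for integer $d$ in Politis (2003, Theorem 2.6 (i)). The factor $(\log N)^2$ in part (i) does not appear in that paper, which assumes that $\tilde f_2$ has variance $O(M/N)$. Condition (5) yields the usual order $M^5/N$ instead.

# 3 Probability density function

Let $X_1,\ldots,X_N$ now be independent with a common density and finite variance. Let $R(t)$ and $\hat R(t)$ denote the true and empirical characteristic functions. For a fixed real $K>0$, the continuous version of the rule takes

$$\hat m=\inf\{m>0:|\hat R(m+u)|<\tau\text{ for all }0<u<K\},\qquad\hat M=2\hat m.$$

A nonzero exponential sum may vanish at several consecutive integers, but it cannot vanish on an interval. So there is no resonance here, and any look-ahead gives the right order.

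**Theorem 3.1** *Suppose that $|R(t)|=t^{-d}\{|\sum_{j=1}^sc_je^{-itx_j}|+o(1)\}$ as $t\to\infty$, with $d>1$, distinct real $x_j$ and nonzero complex $c_j$. Suppose also that $R$ does not vanish identically on any interval of length $K$. Then $\hat M\asymp_P\tau^{-1/d}$.*

# 4 Appendix: Technical proofs

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on the model and the tuning constants, but not on $N$ or the lag.

VERIFICATION OF (3)–(5) FOR GAUSSIAN SERIES. Under (7) or (12), both $\sum|R(k)|$ and $\sup|kR(k)|$ are finite. Each statistic concerned has the form $N^{-1}X'\Pi A\Pi X$, where $\Pi$ is the centering matrix and $A$ is symmetric. For $\hat R(k)$ we have $\|A\|_{op}\le1$ and $\|A\|_F^2\le N$. For the sum in (5) we have $\|A\|_{op}\le2r+1$ and $\|A\|_F^2\le(2r+1)N$.

The covariance matrix of $X$ has bounded operator norm, so the variance is $O(\|A\|_F^2/N^2)$. Since $\Pi A\Pi-A$ has rank at most 2, centering changes the mean by $O(\|A\|_{op}/N)$. The remaining bias of $\hat R(k)$ is at most $|kR(k)|/N$. This gives (3) and (5).

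The Hanson–Wright inequality (Rudelson and Vershynin, 2013) and a union bound show that the supremum in (4) exceeds a suitable fixed multiple of $\tau$ with probability $o(1)$. All these bounds are uniform given bounds on $\sum|R(k)|$ and $\sup|kR(k)|$. □

PRELIMINARIES. Conditions (3) and (4) imply

$$g(\hat m)=O_P(\tau),\tag{15}$$

$$P(\hat m\le m_N)\to1\quad\text{for nonrandom }m_N\text{ with }\limsup g(m_N)/\tau<1.\tag{16}$$

Both remain true for $K=K_N=o(\log N)$, because the largest error in one nonrandom window is $O_P(\sqrt{K_N/N})=o_P(\tau)$.

Write $\tilde f_p-f_p=V_{\hat m}-B_{\hat m}$, where

$$V_m(w)=\frac1{2\pi}\sum_k\lambda\Big(\frac k{2m}\Big)|k|^pe^{ikw}\{\hat R(k)-R(k)\},$$

$$B_m(w)=\frac1\pi\sum_{k>m}\Big\{1-\lambda\Big(\frac k{2m}\Big)\Big\}k^pR(k)\cos kw.$$

Let $S_r$ be the sum in (5). For $m\le m^*<N/2$, summation by parts gives

$$|V_m(w)|\lesssim m^{p-1}\sum_{r<2m}|S_r|\lesssim(m^*)^p\sum_{r<2m^*}\frac{|S_r|}{r+1}.$$

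Hence, by (5) and (4) respectively,

$$\max_{m\le m^*}|V_m(w)|=O_P\big((m^*)^{p+1/2}N^{-1/2}\big),\qquad\sup_w|V_{\hat m}(w)|=\hat m^{p+1}O_P(\tau).\tag{17}$$

We repeatedly use the invertibility of Vandermonde matrices. It implies that a nonzero sum of at most $r$ distinct exponentials cannot vanish at $r$ consecutive integers.

PROOF OF THEOREM 2.1. Under (7), $R(k)/e_k=\sum_{i=1}^nc_iz_i^k+o(1)$, with distinct $z_i$ of modulus one and nonzero $c_i$. The norm of the vector $(c_iz_i^m)_i$ does not depend on $m$. The Vandermonde matrix of the $z_i$ is invertible, so

$$\liminf_{m\to\infty}\max_{1\le j\le n}|R(m+j)|/e_m>0.\tag{18}$$

Also $|R(m+j)|\lesssim e_mj^\ell\xi^j$ for all $m,j\ge1$. In particular $g(m)\lesssim e_m$. We may write

$$B_m(w)=m^{p-\beta}e_m\operatorname{Re}\{e^{imw}b_m(w)\},\tag{19}$$

where

$$b_m(w)=\frac1\pi\sum_{j\ge1}m^\beta\Big\{1-\lambda\Big(\frac12+\frac j{2m}\Big)\Big\}\Big(1+\frac jm\Big)^p\frac{R(m+j)}{e_m}e^{ijw}.$$

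By (2), the $j$th coefficient is $O(j^{\beta+p+\ell}\xi^j)$ uniformly in $m$. Thus the $b_m$ are uniformly bounded.

(i) Let $\epsilon>0$. By (16), $\hat m\le(1+\epsilon)\log N/\{2\log(1/\xi)\}$ with probability tending to one. By (8) and (15),

$$e_{\hat m}=\hat m^\beta\psi(\hat m)\,O_P(\tau).$$

Since $\psi$ grows at most polynomially, this gives the matching lower bound on $\hat m$. Together with (19), it also gives $B_{\hat m}(w)=\hat m^p\psi(\hat m)O_P(\tau)$. Now (17) yields (9).

(ii) Suppose first that $g$ has a zero, and let $m_0$ be the first one. Then $P(\hat m=m_0)\to1$, and the error converges to $-B_{m_0}(w)$. This is a nonzero analytic function of $w$, so (9) fails almost everywhere.

Otherwise, $\eta(m)=m^\beta\psi(m)g(m)/e_m$ is positive with infimum zero. Choose *record lags* $m_i\to\infty$, meaning that $\eta(m_i)=\min_{m\le m_i}\eta(m)$. Then $\eta(m_i)\to0$.

*Step 1: the rule stops at the record lags.* Fix $1<\nu<1/\xi$. For large $i$ and all $m<m_i$,

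$$g(m)/g(m_i)\ge(m/m_i)^\ell\xi^{m-m_i}\ge\nu^{m_i-m}.$$

The second inequality holds because $\log(m_i/m)/(m_i-m)\le(\log m_i)/(m_i-1)\to0$.

Choose $N_i$ with $\tau_{N_i}/g(m_i)\to\sqrt\nu$, and work along these sample sizes. By (16), $P(\hat m\le m_i)\to1$. By (15), $m_i-\hat m=O_P(1)$. For each fixed $j\ge1$ we have $\liminf g(m_i-j)/\tau_{N_i}>1$, so (3) gives $P(\hat m=m_i-j)\to0$. Hence $P(\hat m=m_i)\to1$.

*Step 2: the bias does not cancel.* Pass to a subsequence along which every coefficient of $b_{m_i}$ converges. Then $b_{m_i}$ converges uniformly to an analytic function $b$, which is nonzero by (2) and (18).

Let $F\subset[-\pi,\pi]$ be the set where $\operatorname{Re}\{e^{im_iw}b(w)\}\to0$. The integral of the square of this expression over $F$ tends to zero by dominated convergence. It tends to $\frac12\int_F|b|^2$ by the Riemann–Lebesgue lemma. So $F$ has measure zero. Therefore, for almost every $w$, there is a further subsequence along which

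$$|B_{m_i}(w)|\gtrsim m_i^{p-\beta}e_{m_i}.\tag{20}$$

*Step 3: comparison with (9).* Put $L_i=\log\{e_{m_i}/g(m_i)\}$. Since $\tau_{N_i}\asymp g(m_i)$, we have $m_i\lesssim\log N_i\lesssim\max(m_i,L_i)$. The ratio of the right side of (20) to the rate in (9) is of order

$$\frac{m_i^{p-\beta}\exp(L_i)}{(\log N_i)^p\,\psi(\log N_i)}.$$

If $L_i\le m_i$, this is $\gtrsim1/\eta(m_i)$. If $L_i>m_i$, it is $\gtrsim\exp(L_i)/\{L_i^{\beta+p}\psi(L_i)\}$. So the ratio tends to infinity. By (17), $V_{m_i}(w)=O_P(\tau(\log N)^p)$, and hence (9) fails. □

PROOF OF THEOREM 2.2. (i) For fixed $K\ge n$, (18) and the gap-free assumption give $g(m)\asymp e_m$, so (8) holds. By (18), every series satisfying (7) is gap-free for some fixed look-ahead $K_0\ge n$. Thus $g(m)\asymp e_m$ uniformly over $K\ge K_0$, and the proof of Theorem 2.1 (i) also applies to growing $K_N$.

(ii) Let $s=\lfloor n/2\rfloor$. Choose $a_j\in(0,\pi)$ with $a_1,\ldots,a_s,\pi$ linearly independent over the rationals. Consider the real sequences $c_0+\sum_j\operatorname{Re}(z_je^{ia_jk})$, where $c_0$ is present only if $n$ is odd. They form a space of dimension $n$.

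Those vanishing at $k=1,\ldots,n-1$ form a line. A nonzero member of this line has all its coefficients nonzero, by the Vandermonde property. Write its $z_j$ as $C_je^{i\phi_j^*}$, fix $\xi\in(0,1)$, and set

$$R(k)=\xi^k\Big\{c_0+\sum_jC_j\cos(a_jk+\theta_j)\Big\},\qquad k\ge1.$$

For large $R(0)$, this is the autocovariance of a Gaussian ARMA series with $n$ dominant roots.

Take $\psi\equiv1$. Then $\eta(m)\lesssim m^\beta\operatorname{dist}(\theta+ma,\phi^*)$. Moreover, $\eta(m)=0$ only if $\theta+ma$ equals $\phi^*$ or $\phi^*+(\pi,\ldots,\pi)$.

Choose $\gamma_m\downarrow0$ so quickly that, for $N\ge3$,

$$\tau_N\le\gamma_m/\xi\quad\text{implies}\quad\epsilon_N+\tau_N(\log N)^p\le m^{-\beta-1}\xi^m.$$

By the theorems of Kronecker and Baire, the set of $\theta$ for which $\eta(m)<\gamma_m$ infinitely often is residual. Choose such a $\theta$ outside the countable set on which $\eta$ has a zero.

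Since $\gamma_m$ decreases, infinitely many record lags satisfy $g(m_i)\le\eta(m_i)<\gamma_{m_i}$. Apply Steps 1 and 2 above to these lags. For large $i$ we have $\tau_{N_i}\le\gamma_{m_i}/\xi$. The bias (20) is therefore of larger order than both $\epsilon_{N_i}$ and $V_{m_i}(w)$. □

PROOF OF THEOREM 2.3. Put $x=a/\pi$ and $y=\varphi/\pi$. Then $g(m)/e_m\asymp\|(m+1)x+y\|$. Away from $a=\pi/2$, the map $(\xi,a)\mapsto(x,y)$ is a local diffeomorphism. It is therefore enough to prove the statements about measure, dimension and category for $(x,y)$.

For uniform $(x,y)$, the variables $kx+y$ modulo 1 are uniform and pairwise independent. Apply the two Borel–Cantelli lemmas to the events $\|(m+1)x+y\|<\epsilon/\{m^\beta\psi(m)\}$, for each rational $\epsilon>0$. Exact zeros occur only on countably many lines, so (ii) follows.

The equivalence in (i) is Theorem 2.1, and the set has measure zero by (ii). Kleinbock (1999) proved that the pairs with $\liminf_{|k|\to\infty}|k|\,\|kx+y\|>0$ have Hausdorff dimension 2 in every nonempty open set. Removing countably many lines leaves this dimension unchanged and ensures (11).

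For $w=0$, suppose that the series is gap-free and (11) fails. Along the record lags, $\sin\{(m_i+1)a+\varphi\}\to0$. So $b(0)$ in Step 2 is a nonzero real multiple of

$$\sum_{j\ge1}j\xi^{j-1}\sin\{(j-1)a\}=\operatorname{Im}\{(1-\xi e^{ia})^{-2}\}.$$

This is nonzero, because $1-\xi e^{ia}$ has nonzero real and imaginary parts. Hence (20) holds at $w=0$, and Step 3 applies.

Finally, with $\psi\equiv1$ and any positive sequence $\gamma_m$, the pairs $(x,y)$ with $\eta(m)<\gamma_m$ infinitely often form a residual set. Remove the countably many lines, and argue as for Theorem 2.2 (ii) to obtain (iii). □

PROOF OF THEOREM 2.4. For large $m$,

$$g(m)\asymp m^{-d}|\Phi(\theta+ma)|.\tag{21}$$

Clearly $\sup_w|B_m(w)|\lesssim m^{p+1-d}$. The weights $v_k=\{1-\lambda(k/2m)\}k^{p-d}$ have sum of order $m^{p+1-d}$ and total variation $O(m^{p-d})$. In $B_m(a_j)$, expand the products of cosines and sum the oscillating terms by parts. This gives

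$$B_m(a_j)=\frac{C_j\cos\theta_j}{2\pi}\sum_kv_k+O(m^{p-d}).\tag{22}$$

By (17),

$$\sup_w|V_{\hat m}(w)|=\hat m^{p+1-d}\,O_P(\tau\hat m^d).\tag{23}$$

(i) If $\Phi$ has no zero on the orbit closure, then $g(m)\asymp m^{-d}$. The claims follow from (15), (16) and (23).

If it has one, recurrence of the rotation gives $m_i\to\infty$ with $m_i^dg(m_i)\to0$. Choose $N_i$ with $\tau_{N_i}\sim2g(m_i)$, and apply (16).

(ii) We show that, for almost every resonant parameter, the following two bounds hold:

$$g(m)\gtrsim m^{-1/\kappa}\{\log(m+1)\}^{-2/K}\quad\text{for all }m,\tag{24}$$

$$\min_{2^r\le m<2^{r+1}}g(m)\lesssim2^{-r/\kappa}r^{2/K}\quad\text{for all large }r.\tag{25}$$

*Regularity.* We have $\Phi(\phi)=L(C_1e^{i\phi_1},\ldots,C_se^{i\phi_s})$, where

$$L(z)=\Big(\operatorname{Re}\sum_jz_je^{ila_j}\Big)_{l=1,\ldots,K}.\tag{26}$$

The $2s$ numbers $e^{\pm ia_j}$ are distinct, so the real-linear map $L$ has rank $\min(K,2s)$. Hence $(C,\phi)\mapsto\Phi$ is a submersion. By the parametric form of Sard's theorem, for each $a$ and almost every $C$, zero is a regular value of $\Phi$. We restrict attention to such $(C,a)$.

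*Proof of (24).* By compactness, $\{\phi:|\Phi(\phi)|<\epsilon\}$ has measure $O(\epsilon^K)$. The Borel–Cantelli lemma shows that, for almost every $\theta$, we have $|\Phi(\theta+ma)|\ge(m\log^2m)^{-1/K}$ for all large $m$. Since $1/\kappa=d+1/K$, (21) and the gap-free assumption give (24).

*Proof of (25).* The zero set of $\Phi$ depends on $a$, so we fix $C$ and work locally in $a$. Countably many neighborhoods suffice.

Near a regular zero, permute the coordinates and split them as $\phi=(\phi',\phi'')$, with $\phi'$ of dimension $K$ and $\partial\Phi/\partial\phi'$ invertible. Split $a$ and $\theta$ in the same way; if $K=s$, the double-primed parts are absent. The implicit function theorem gives cubes $Q',Q''$, an open set $U$, and a smooth bounded function $G$ with bounded first derivatives, such that

$$\Phi(G(a,\phi''),\phi'')=0\qquad\text{for }a\in Q'\times Q'',\ \phi''\in U.$$

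Fix $\theta''$, and fix $a''$ whose multiples are equidistributed, as almost every $a''$ is. The set

$$I_r=\{m\in[2^r,2^{r+1}):\theta''+ma''\in U\}$$

then has size $\asymp2^r$ for large $r$. Let $(a',\theta')$ be uniform on $Q'\times\mathbf T^K$. For $m\in I_r$, put

$$Y_m=\theta'+ma'-G(a,\theta''+ma'')\in\mathbf T^K.$$

Each $Y_m$ is uniform and independent of $a'$. If $m$ and $m+h$ are in $I_r$, then $Y_{m+h}-Y_m=ha'-H(a')$. Here $H$ and its first derivatives are bounded uniformly in $m$ and $h$.

For $h$ above a fixed $h_0$, the map $a'\mapsto ha'-H(a')$ from $Q'$ to $\mathbf R^K$ is injective, with Jacobian $h^K\{1+O(1/h)\}$. If $Q'$ has side $\sigma$, the image lies in a cube of side $h\sigma+O(1)$. It therefore covers each point of the torus at most $\{h\sigma/2\pi+O(1)\}^K$ times. It follows that $(Y_m,Y_{m+h})$ has density at most $1+O(1/h)$ with respect to the uniform law.

Let $D_r$ be the cube about zero of normalized volume $r^22^{-r}$, and let $W_r$ count the $m\in I_r$ with $Y_m\in D_r$. Then $EW_r\asymp r^2$, and

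$$\operatorname{Var}W_r\lesssim h_0EW_r+(r^22^{-r})^2\,2^r\sum_{h\le2^r}h^{-1}\lesssim r^2.$$

Thus $P(W_r=0)=O(r^{-2})$, and almost surely $W_r>0$ for all large $r$. If $Y_m\in D_r$, then $|\Phi(\theta+ma)|\lesssim(r^22^{-r})^{1/K}$. Fubini's theorem and (21) now give (25).

*Conclusion.* By (24), $g(m)/\tau\gtrsim(\log N)^{d-1/K}\to\infty$ uniformly in $m\le\tau^{-\kappa}/\log N$. By (25), some $m_N\le\tau^{-\kappa}\log N$ has $g(m_N)/\tau\lesssim(\log N)^{1/K-d}\to0$. The bounds on $\hat m$ follow from (15) and (16).

In particular $\tau\hat m^d\to0$ in probability, because $d\kappa<1$. Almost every $\theta$ has all $\cos\theta_j\ne0$. Then (22) and (23) give $|\tilde f_p(a_j)-f_p(a_j)|\asymp_P\hat m^{p+1-d}$. □

PROOF OF THEOREM 2.5. The resonant $C$ are the positive vectors of the form $(|z_1|,\ldots,|z_s|)$ with $z$ in the kernel of (26). This kernel has real dimension $\max(2s-K,0)$, which proves (i).

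If $K>s$, the dimension is less than $s$, so the Lipschitz image of the kernel in $\mathbf R^s$ has measure zero. For $K=2s-1$, a nonzero kernel vector has no zero coordinate, by the Vandermonde property. The same vector lies in the kernel for every smaller $K$. This proves (ii).

For (iii) it suffices to treat $K=s$. Identify the kernel $E$ with its image under $z\mapsto(z,\bar z)$. A real basis of $E$ is then a complex basis of the $s$-dimensional space

$$E_{\mathbf C}=\Big\{(z,z')\in\mathbf C^{2s}:\sum_j(z_je^{ila_j}+z_j'e^{-ila_j})=0,\ l=1,\ldots,s\Big\}.$$

Define $q:E_{\mathbf C}\to\mathbf C^s$ by $q(z,z')=(z_jz_j')_j$. If $q(z,z')=0$, then at most $s$ of the $2s$ coordinates are nonzero. The Vandermonde property forces them all to vanish. So $q$ has an isolated zero.

A holomorphic map between spaces of equal dimension with an isolated zero has an image containing a neighborhood of zero. By Sard's theorem, the Jacobian of $q$ is therefore not identically zero. It is a polynomial in the coordinates of our basis, so it is nonzero at some point of $E$. On $E$ we have $q=(|z_j|^2)_j$, and the inverse function theorem gives an open set of resonant $C$.

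If $K=1$, then $\Phi$ is real, continuous and has mean zero, so it always has a zero. □

PROOF OF THEOREM 2.6. For Gaussian white noise, $\sqrt N(\hat\rho(2),\ldots,\hat\rho(K+1))$ converges in law to a standard normal vector. Suppose that, along a subsequence, $\sqrt NA_N$ omitted a point of bounded norm. By convexity it would lie in a half-space whose boundary stays at bounded distance from the origin. This contradicts $P(\hat m=1)\to1$. Thus $\sqrt NA_N$ contains balls about zero whose radii tend to infinity.

The proof of (25) did not use the gap-free assumption. By (25), some nonrandom $m_N\le N^{\kappa/2}\log N$ has $g(m_N)=o(N^{-1/2})$. By (3), the window following $m_N$ lies in $A_N$ with probability tending to one. Hence $P(\hat m\le m_N)\to1$.

When $\cos\theta_1\ne0$, (22) gives $\sup_w|B_m(w)|\gtrsim m^{p+1-d}$ for large $m$. The same bound holds for all $m$, since no $B_m$ vanishes identically. By (23), the stochastic term is negligible in comparison, and the theorem follows. □

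PROOF OF THEOREM 2.7. Put $\alpha=a/\pi$ and $\gamma=\theta/\pi+1/2$ modulo 1. Then $|\rho(k)|=Ck^{-d}\sin(\pi\|k\alpha+\gamma\|)$. For fixed $u>0$, uniformly in $1\le k\le tT+1$,

$$P(|\rho(k)|<u\tau)=\{2u+o(1)\}(k/T)^d/T.\tag{27}$$

We first remove the sampling noise. The Gaussian bounds are uniform in $(a,\theta)$. So, outside an event of probability $o(1)$, all errors $|\hat\rho(k)-\rho(k)|$ are at most $A\tau$, for a constant $A$. The events $|\hat\rho(k)|<\tau$ and $|\rho(k)|<\tau$ can then differ in only two ways:

- $|\rho(k)|$ is within $\epsilon\tau$ of $\tau$;
- $|\rho(k)|\le(A+1)\tau$ and $|\hat\rho(k)-\rho(k)|>\epsilon\tau$.

Summed over $k\le tT+1$, the first has probability $O(\epsilon)+o(1)$ by (27). The second has probability $o(1)$ by (27) and Chebyshev's inequality conditional on $(a,\theta)$.

Since $\epsilon$ is arbitrary, we may replace $\hat\rho$ by $\rho$. Replacing the sine by its argument, and changing the two endpoint lags, also costs $o(1)$. Hence $P(\hat m>tT)$ differs by $o(1)$ from the probability that $\Omega_t$ misses

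$$\mathcal L_T=\{(k/T,\ T(k\alpha+\gamma+j)):k,j\in\mathbf Z\}.$$

For uniform $\alpha$, the lattice generated by $(1/T,T\alpha)$ and $(0,T)$ converges in law to Haar measure. This is the equidistribution of long closed horocycles (Sarnak, 1981).

Translate $\mathcal L_T$ by $(U/T,0)$, with $U$ independent and uniform on $(0,1)$. The total shift is then exactly uniform modulo that lattice. The extra translation tends to zero, so $\mathcal L_T$ converges in law to $\mathcal L$. Almost surely $\mathcal L$ misses the boundary of $\Omega_t$, which has area zero. The probabilities therefore converge. □

PROOF OF THEOREM 2.8. We have

$$\log\{1+\Delta(w)\}=\tfrac25\log|\tilde f_0(w)/f(w)|-\tfrac25\log|\tilde f_2(w)/f_2(w)|.$$

The upper bounds follow from Theorems 2.1 and 2.4.

For the lower bound in (i), use the sample sizes $N_i$ and (20) with $p=2$. Both errors tend to zero. The error of $\tilde f_2$ has exact order $m_i^{2-\beta}e_{m_i}$, which is of larger order than the stated rate. The error of $\tilde f_0$ is $O_P(m_i^{-\beta}e_{m_i}+\tau)$, and is negligible in comparison.

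In the resonant case of (ii), the two errors at $a_j$ have exact orders $\hat m^{3-d}$ and $\hat m^{1-d}$. The first again dominates. □

PROOF OF THEOREM 3.1. Put $g(m)=\sup_{0<u<K}|R(m+u)|$. This function is continuous and positive on $[0,\infty)$. The map $z\mapsto\sup_{0<u<K}|\sum_jz_je^{-iux_j}|$ is a norm on $\mathbf C^s$. Applying it to $z_j=c_je^{-imx_j}$ shows that $g(m)\asymp(1+m)^{-d}$.

Let $D=\hat R-R$. Uniformly in $t$, both $E|D(t)|^2$ and $E|D'(t)|^2$ are $O(1/N)$. So the supremum of $|D|$ over one nonrandom interval of length $K$ is $O_P(N^{-1/2})$. This gives (16), and hence $\hat m\lesssim\tau^{-1/d}$ with probability tending to one.

The function $D$ has Lipschitz constant $O_P(1)$. Hoeffding's inequality on a grid of mesh $1/N$ therefore gives $\sup_{0\le t\le N}|D(t)|=O_P(\tau)$. This yields (15), and with it the lower bound on $\hat m$. □

## References

[1] Baker, A. (1975), *Transcendental Number Theory*, Cambridge University Press.

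[2] Cassels, J.W.S. (1957), *An Introduction to Diophantine Approximation*, Cambridge University Press.

[3] Dai, D. (2022), An extension to the applicability of adaptive bandwidth choice, arXiv:2206.03011.

[4] Dettmann, C.P., Marklof, J. and Strömbergsson, A. (2017), Universal hitting time statistics for integrable flows, *J. Stat. Phys.*, 166, 714–749.

[5] Dolgopyat, D. and Fayad, B. (2015), Limit theorems for toral translations, *Proc. Sympos. Pure Math.*, 89, 227–277.

[6] Kleinbock, D. (1999), Badly approximable systems of affine forms, *J. Number Theory*, 79, 83–102.

[7] Marklof, J. (2000), The $n$-point correlations between values of a linear form, *Ergodic Theory Dynam. Systems*, 20, 1127–1172.

[8] McMurry, T.L. and Politis, D.N. (2010), Banded and tapered estimates for autocovariance matrices and the linear process bootstrap, *J. Time Ser. Anal.*, 31, 471–482.

[9] Politis, D.N. (2003), Adaptive bandwidth choice, *J. Nonparametr. Statist.*, 15, 517–533. Theorem and equation numbers refer to the version of March 18, 2002.

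[10] Politis, D.N. and Romano, J.P. (1995), Bias-corrected nonparametric spectral estimation, *J. Time Ser. Anal.*, 16, 67–103.

[11] Politis, D.N. and White, H. (2004), Automatic block-length selection for the dependent bootstrap, *Econometric Rev.*, 23, 53–70.

[12] Rudelson, M. and Vershynin, R. (2013), Hanson–Wright inequality and sub-Gaussian concentration, *Electron. Commun. Probab.*, 18, no. 82.

[13] Sarnak, P. (1981), Asymptotic behavior of periodic orbits of the horocycle flow and Eisenstein series, *Comm. Pure Appl. Math.*, 34, 719–739.

[14] Turán, P. (1984), *On a New Method of Analysis and Its Applications*, Wiley, New York.
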